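# Throttling Equilibria with Correlated Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that throttles advertisers admits each of them to an auction with some probability. When the admission coins are independent, finding an approximate equilibrium of these probabilities in second-price auctions is PPAD-hard. Since the platform flips the coins itself, we ask what happens when it correlates them.

If all buyers share one random number, an exact equilibrium is computable in polynomial time and is unique for generic budgets. Best-response dynamics then reach an approximate equilibrium from any starting point in polynomially many rounds. We show that the shared coin is exceptional. For every other infinite exchangeable sequence of coins, finding a second-price equilibrium to some constant accuracy is PPAD-hard. The same holds for any family of coins with efficiently computable pairwise distributions and average pairwise distance bounded away from zero.

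Finally, we determine how many buyers may use a coin independent of the shared one. With one such buyer, a $\delta$-approximate equilibrium can be found in time polynomial in the input size and $\log(1/\delta)$. With two, the second-price problem is PPAD-hard for every fixed $\delta\in(0,1)$, even with two positive bids per good.

## 1 Introduction

Advertising platforms must keep each advertiser within her budget over a long stream of auctions. *Throttling* does this without changing her bids. The platform maintains a probability $\theta_i$ for advertiser $i$. Before each auction it draws a uniform number $U_i\in[0,1]$ and admits her if $U_i<\theta_i$.

Chen, Kroer and Kumar (2021) studied the stable points of this system, which they call throttling equilibria. In first-price auctions, simple dynamics find an approximate equilibrium quickly. In second-price auctions, finding one is PPAD-hard. These results, and the later work that sharpens them, take $U_1,\dots,U_n$ to be independent.

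Independence, however, is the platform's choice. Under any joint distribution with uniform marginals, each advertiser still enters a uniformly random $\theta_i$-fraction of the auctions with her bids intact. This paper asks: *which ways of correlating the coins make second-price throttling tractable?*

### 1.1 Main Contributions

**A Shared Coin.** Suppose that $U_1=\dots=U_n$. A simple sweep then computes an exact rational equilibrium, which is unique for generic budgets (Theorem 2). The buyers can also find an approximate equilibrium without central coordination. Let every buyer who violates the $\delta$-approximate equilibrium conditions best-respond when her turn comes. From any starting point and in any order of turns, play stops after $O(n^3\log(\kappa/\delta))$ rounds, where $\kappa$ bounds the ratio of a buyer's total bids to her budget (Theorem 7). Both results hold for first-price and second-price auctions.

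**General Coins.** Every infinite exchangeable sequence of coins other than the shared coin makes the second-price problem PPAD-hard for some constant $\delta>0$, with at most three positive bids per good (Theorem 8). This covers Gaussian coins with any fixed correlation in $[0,1)$. It also covers a shared coin that each buyer resamples with a fixed positive probability.

Without exchangeability, hardness holds whenever the pairwise distributions are efficiently computable and the average of $\mathbb E|U_i-U_k|$ is bounded away from zero (Theorem 9). This covers two equal groups of buyers using $U$ and $1-U$, and the round-robin rule $U_i=U+i/n \bmod 1$.

**A Few Private Coins.** If one buyer uses a coin independent of the shared one, approximate equilibria can still be computed in polynomial time (Theorem 14). If two buyers do so, the second-price problem is PPAD-hard for every fixed $\delta\in(0,1)$ (Theorem 15). The hard instances have two positive bids per good. That case is tractable both when all coins are independent and when all are shared.

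### 1.2 Comparison of Independent and Correlated Coins

Table 1 places our results beside the strongest ones known for independent coins.

| Coins | Second-price equilibria | Reference |
|---|---|---|
| Independent | PPAD-hard for every fixed $\delta\in(0,1)$ | Liu (2026) |
| Independent | Exact computation is FIXP-complete | Shimizu (2026); Huang, Liu and Yan (2026) |
| Independent, two bids per good | Time poly(size, $1/\delta$) | Chen, Kroer and Kumar (2021) |
| Shared | Exact in polynomial time; efficient dynamics | Theorems 2 and 7 |
| Shared, one private coin | Time poly(size, $\log(1/\delta)$) | Theorem 14 |
| Shared, two private coins | PPAD-hard for every fixed $\delta\in(0,1)$ | Theorem 15 |
| Any exchangeable sequence but the shared coin | PPAD-hard for some $\delta>0$ | Theorem 8 |

*Table 1: The complexity of second-price throttling under different coins.*

Changing the coins changes the payments. An equilibrium for the shared coin is therefore generally not an equilibrium for independent coins, and we make no claim that it earns more revenue. It does keep the known welfare guarantee: the proof by Chen, Kroer and Kumar that the Price of Anarchy for liquid welfare is at most 2 never uses independence.

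### 1.3 Additional Related Work

Equilibria under throttling were first analyzed by Balseiro et al. (2017). Charles et al. (2013) let the platform choose a random subset of buyers separately for each good, and give a polynomial-time algorithm for single-slot auctions. Their participation probabilities depend on the good, whereas we keep one probability per buyer. Our sweep is the folklore rule of running every buyer until her budget is gone, with a random number in place of time. We know of no earlier study of how correlation across buyers affects throttling equilibria.

Our reductions use the Pure-Circuit problem of Deligkas et al. (2022). Implementing its gates by budget thresholds follows Chen and Li (2025) and Liu (2026). Goods with two and three ranked bidders already appear in the reduction of Chen, Kroer and Kumar. Those throttling reductions rely on explicit product formulas for payments. Our main new step is an amplifier that works for an arbitrary joint distribution. We embed it using dependent random choice (Fox and Sudakov, 2011).

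The threshold between one and two private coins mirrors the threshold between one- and two-dimensional fixed-point problems (Chen and Deng, 2009; Mehta, 2014). Lemma 16 is a variant of a Gray-code construction of Hansen, Li and Nie (2026), and we prove it for completeness.

## 2 Model

A *throttling game* has $n$ buyers, $m$ goods, rational bids $b_{ij}\ge0$ and rational budgets $B_i>0$. Each good goes to the highest participating bidder, with ties broken lexicographically. In a first-price auction she pays her bid. In a second-price auction she pays the highest other participating bid, or zero if there is none.

Let $r_i(S)$ be the total payment of buyer $i$ when the set of participants is $S$. Put $\kappa=\max\{1,\max_i\sum_jb_{ij}/B_i\}$, so that $0\le r_i(S)\le\kappa B_i$.

The *coins* are random variables $U_1,\dots,U_n$, each uniform on $[0,1]$. A *coin source* specifies their joint distribution for every $n$. It is fixed in advance and is not part of the input. The expected payment of buyer $i$ under $\theta\in[0,1]^n$ is
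$$P_i(\theta)=\mathbb E\,r_i(\{k:U_k<\theta_k\}).$$
This function is continuous, nondecreasing in $\theta_i$, and zero when $\theta_i=0$.

**Definition 1 (Throttling Equilibrium).** Fix $\delta\in[0,1)$. Buyer $i$ is *content* at $\theta$ if

1. $P_i(\theta)\le B_i$, and
2. $P_i(\theta)\ge(1-\delta)B_i$ or $\theta_i\ge1-\delta$.

If all buyers are content, $\theta$ is a *$\delta$-approximate throttling equilibrium*. It is *exact* if $\delta=0$.

For independent coins, this is the definition of Chen, Kroer and Kumar. An exact equilibrium exists for every source, by Brouwer's theorem applied to the map that replaces each $\theta_i$ by the projection of $\theta_i+B_i-P_i(\theta)$ onto $[0,1]$.

## 3 Throttling with a Shared Coin

In this section $U_1=\dots=U_n$, and the auction may be first-price or second-price. Define the spend of buyer $i$ up to *level* $a$ by
$$Q_i(a;\theta)=\int_0^a r_i(\{k:\theta_k>u\})\,du .$$
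Then $P_i(\theta)=Q_i(a;\theta)$ for every $a\ge\theta_i$. Moreover, $Q_i(a;\theta)$ depends only on the truncated profile $\theta\wedge a=(\min\{\theta_k,a\})_k$.

### 3.1 Computation and Uniqueness of Shared-Coin Equilibria

> **Algorithm 1: Sweep**
>
> **Initialize:** $a=0$, $S=[n]$, and $\theta_i=1$ for all $i$.
>
> **While** $a<1$ and $S\neq\emptyset$:
> 1. Raise $a$, charging each $i\in S$ at rate $r_i(S)$, until $a=1$ or some buyer in $S$ has been charged her whole budget.
> 2. For each buyer $i\in S$ whose budget is exhausted, set $\theta_i=a$ and remove her from $S$.
>
> **Return:** $\theta$.

**Theorem 2.** *With a shared coin, Algorithm 1 returns a rational exact throttling equilibrium in polynomial time. For any fixed bids, this equilibrium is unique for all budget vectors outside a finite union of hyperplanes.*

**Proof.** Buyer $i$ is charged exactly $P_i(\theta)$, so the output is an equilibrium. There are at most $n$ iterations. After scaling the input to integers, each iteration multiplies the common denominator by at most one rate $r_i(S)$. Hence all numbers have polynomial length.

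Suppose that no two budgets run out at the same level, and let $\theta'$ be any equilibrium. We show that at the start of each iteration, $\theta'_i=\theta_i$ for $i\notin S$ and $\theta'_i>a$ for $i\in S$. This holds initially, because a buyer with $\theta'_i=0$ spends nothing.

Let the iteration end at level $a'$. If the smallest $\theta'_k$ with $k\in S$ were below $a'$, that buyer would be throttled with budget to spare. So $\theta'_k\ge a'$ on $S$, and we are done if $a'=1$. Otherwise, let $i$ be the exhausted buyer. Every other $k\in S$ has budget left at level $a'$, so $\theta'_k>a'$. If also $\theta'_i>a'$, buyer $i$ would keep paying at rate $r_i(S)>0$ and overspend. Thus $\theta'_i=a'$, and by induction $\theta'=\theta$.

Finally, consider the first level at which two buyers $i$ and $k$ run out together. Given the order of the earlier removals, the amount charged to $k$ is a linear function of $B_i$ and the budgets of the removed buyers. So $B_k$ equals one of finitely many linear functions of the other budgets. ∎

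### 3.2 Dynamics for Shared-Coin Equilibria

The *best response* of buyer $i$ to $\theta$ is the largest $z\in[0,1]$ with $P_i(z,\theta_{-i})\le B_i$. To compute it she needs only her own expected spend as a function of her own parameter.

> **Algorithm 2: Best-Response Dynamics**
>
> **Input:** $\delta\in(0,1/2]$ and any $\theta\in[0,1]^n$.
>
> **At each step,** an arbitrary set of buyers take a turn simultaneously. Those who are content keep their parameters. The others move to their best responses.

We divide the steps into consecutive *rounds*, in each of which every buyer has at least one turn. We use two immediate facts.

- A buyer who is not content moves strictly down if she overspends, and strictly up otherwise.
- If buyer $i$ ends a turn at $\theta$ with parameter $z$, then she is content at $(z,\theta_{-i})$.

The dynamics are not monotone, because one buyer's departure can raise some payments and lower others. We instead track a level below which nothing moves. Call the run *settled up to $a$* once $\theta\wedge a$ never changes again. Every run starts settled up to $0$.

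The first lemma bounds the extra spend that absent buyers can cause.

**Lemma 3.** *If $i\in T\subseteq S$, then $r_i(T)\le r_i(S)+\sum_{k\in S\setminus T}r_k(S)$.*

**Proof.** Consider a good that $i$ wins under $T$. Under $S$, its price is at least as high, and its winner is either $i$ or a member of $S\setminus T$. ∎

**Lemma 4.** *If $\theta\wedge b$ is constant throughout a round, then the run is settled up to $b$.*

**Proof.** We show that no later turn changes $\theta\wedge b$. A buyer with $\theta_i<b$ did not move at her turn in the round, so she was content. Her payment depends only on $\theta\wedge b$, so she stays content. A buyer with $\theta_i\ge b$ ended her turn within budget at a parameter of at least $b$. Hence $P_i(b,\theta_{-i})=Q_i(b;\theta)\le B_i$, and her best response remains at least $b$. ∎

**Lemma 5 (Short Step).** *If the run is settled up to $a$ and $a\le b\le\min\{a+\delta/\kappa,1\}$, then $n$ rounds later it is settled up to $b$.*

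**Proof.** Buyers with $\theta_i<a$ never move. For the others, $Q_i(a;\theta)$ is constant. Call such a buyer *full* if this constant exceeds $(1-\delta)B_i$. A full buyer can only move down. If $i$ is not full, then $P_i(b,\theta_{-i})\le(1-\delta)B_i+(b-a)\kappa B_i\le B_i$. All her best responses are then at least $b$, so $\theta_i\wedge b$ changes at most once.

We claim that in any round in which $\theta\wedge b$ changes, one of its coordinates changes for the last time. This is clear if the coordinate of a buyer who is not full changes. Otherwise all changes are decreases. Let $c$ be the lowest new value, reached by buyer $i$. Then $\theta\wedge c$ was constant during the round. By Lemma 4, buyer $i$ never goes below $c$, and being full she never rises. This proves the claim.

So within $n$ rounds, either Lemma 4 applies at level $b$, or all $n$ coordinates have changed for the last time. ∎

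Lemma 5 already shows that the run stops at a profile $\theta^\infty$, where all buyers must be content. To bound the time polynomially, we show that the settled level usually advances much faster.

Define the *breakpoints* to be $0$, $1-\delta$, $1$, the values $\theta^\infty_i$, and, for each $i$, the least $a$ with $Q_i(a;\theta^\infty)=(1-\delta)B_i$ if there is one. There are at most $2n+3$ breakpoints.

**Lemma 6 (Long Step).** *Suppose the run is settled up to $a$, where $a$ is not a breakpoint, and let $c$ be the next breakpoint. Then $n$ rounds later it is settled up to $b=a+(c-a)/n$.*

**Proof.** Let $S=\{i:\theta_i^\infty\ge c\}$ and write $r_i=r_i(S)$. Buyers outside $S$ are fixed below $a$, and buyers in $S$ stay at or above $a$. At the current profile $\theta$, let
$$W=\{k\in S:\theta_k<b\},\qquad R=\max_{k\in W}r_k,$$
with $R=0$ if $W$ is empty. We claim that if $i\in S$ ends a turn at $\theta$ with a parameter $z<b$, then $r_i<R$.

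Such a buyer must move up later, since $\theta_i^\infty\ge c$. This requires $a<1-\delta$, and hence $c\le1-\delta$. It also requires
$$D:=(1-\delta)B_i-Q_i(a;\theta)>0 .$$
On $[a,c)$, the function $Q_i(\cdot\,;\theta^\infty)$ has slope $r_i$ and stays below $(1-\delta)B_i$. Therefore
$$(c-a)\,r_i\le D. \tag{1}$$

Buyer $i$ is content at $(z,\theta_{-i})$ and $z<1-\delta$, so she spends at least $D$ between levels $a$ and $z$. At those levels, the participants form a subset of $S$ that omits only members of $W\setminus\{i\}$. Lemma 3 gives
$$D\le(z-a)\big(r_i+(n-1)R\big).$$
If $r_i\ge R$, then $0<D\le(z-a)nr_i$. So $r_i>0$ and $D<(c-a)r_i$, contradicting (1). This proves the claim.

By the claim, $R$ never increases. Moreover, every member of $W$ at the end of a round has a rate strictly below the value of $R$ at the start of that round. There are at most $n$ distinct rates, so after $n$ rounds $W$ is empty. It stays empty, since no rate is negative. ∎

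**Theorem 7.** *With a shared coin, in first-price or second-price auctions, Algorithm 2 stops at a $\delta$-approximate throttling equilibrium after $O(n^3\log(\kappa/\delta))$ rounds, for every starting point and every order of turns.*

**Proof.** Suppose the run is settled up to a breakpoint, and let $c$ be the next one. One short step either reaches $c$ or moves strictly between the two. Each long step multiplies the distance to $c$ by $1-1/n$. After at most $\lceil n\ln(\kappa/\delta)\rceil$ long steps the distance is at most $\delta/\kappa$, and one more short step reaches $c$. Each step takes $n$ rounds, and there are at most $2n+2$ gaps between breakpoints. ∎

## 4 Throttling with General Coins

One might expect strong positive correlation, or a regular schedule such as round-robin, to retain the benefits of the shared coin. This section shows that they do not. All auctions in this section are second-price.

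### 4.1 Complexity of Finding Approximate Equilibria

The *copula* of buyers $i$ and $k$ is $C_{ik}(x,y)=\Pr[U_i\le x,\ U_k\le y]$. Call a source *explicit* if, at any fixed rational point and to any fixed accuracy, $C_{ik}$ can be computed from $n,i,k$ in time polynomial in $n$.

**Theorem 8.** *Let the coins be the first $n$ terms of a fixed infinite exchangeable sequence. Unless $U_1=U_2$ almost surely, there is a constant $\delta>0$ for which finding a $\delta$-approximate throttling equilibrium is PPAD-hard, even with at most three positive bids per good.*

**Theorem 9.** *For every $\varepsilon>0$ there is a $\delta>0$ with the following property. If an explicit source satisfies $n^{-2}\sum_{i,k}\mathbb E|U_i-U_k|\ge\varepsilon$ for all large $n$, then finding a $\delta$-approximate throttling equilibrium is PPAD-hard, even with at most three positive bids per good.*

*Remark.* The constant $\delta$ cannot be universal. Let all coins equal $U$ when $U<1-\gamma$, and otherwise be independent and uniform on $[1-\gamma,1]$. This source is exchangeable. Truncating the output of Algorithm 1 at $1-\gamma$ gives a $\gamma$-approximate equilibrium for it.

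We reduce from the following problem.

**Definition 10 (Pure-Circuit).** An instance consists of nodes and gates, where each node is the output of exactly one gate and cycles are allowed. A solution gives each node a value in $\{0,1,\bot\}$, of which $0$ and $1$ are called *pure*, subject to these constraints.

- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output is pure. If the input is pure, both outputs equal it.

**Theorem 11 (Theorem 2.1 of Deligkas et al., 2022).** *Pure-Circuit is PPAD-complete.*

### 4.2 A Reduction for Every Copula

We use the following standard facts (Nelsen, 2006). A copula $C$ is nondecreasing and 1-Lipschitz in each argument. It satisfies $C(x,1)=x$, $C(1,y)=y$ and $C(x,y)\le\min\{x,y\}$, and it equals $\min$ only when the two coins agree almost surely. For $\alpha<\alpha'$, the increment $C(x,\alpha')-C(x,\alpha)$ is nondecreasing in $x$.

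We first describe the reduction informally. Let $p$ and $q$ be the partial derivatives of $C$ at a point $(x,y)$. A buyer at level $x$ who pays only when a rival at level $y$ is absent spends $x-C(x,y)$. If the rival moves by $h$, she must move by about $qh/(1-p)$ to keep her spend fixed. A third buyer, who spends $C(x,y)$, responds to that movement with a factor of $-p/q$. The overall gain is $p/(1-p)$, so signals are amplified wherever $p>1/2$ and $q>0$.

Call $C$ *steep* if it is differentiable at some point of $(0,1)^2$ with $p>1/2$ and $q>0$. The next lemma explains why the shared coin is the only exception.

**Lemma 12.** *If $C\ne\min$, then $C$ or its transpose is steep.*

**Proof.** By Rademacher's theorem, $C$ is differentiable almost everywhere, with $p,q\in[0,1]$. It suffices to find a point with $p+q>1$.

Suppose instead that $p+q\le1$ almost everywhere. By Fubini's theorem, $C(x+s,y+s)\le C(x,y)+s$ for $s\ge0$ along almost every line of slope one. By continuity this holds along all of them. For $s=1-\max\{x,y\}$, the left side equals $\min\{x,y\}+s$. Hence $C\ge\min$, a contradiction. ∎

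Amplification alone does not give logic gates, since one input that is far too low can cancel another that is only slightly high. We also need signals to saturate. For this we use the level $t$ at which $C(\cdot,y)$ stops growing.

**Constants.** Fix a steep $C$ and a point $(x,y)$ with $p>1/2$ and $q>0$. Put $G(u,v)=u-C(u,v)$, $\lambda=p+1/2>1$ and $\sigma=q(p-1/2)/2>0$. At $(x,y)$, the derivative of $G$ in direction $(2q,1)$ is $-4\sigma$, and that of $C$ in direction $(2q,-\lambda)$ is $2\sigma$. So there is an $h_0>0$ such that for $0<|h|\le h_0$, all arguments below lie in $(0,1)$ and
$$\frac{G(x+2qh,\,y+h)-G(x,y)}h\le-\sigma,\qquad \frac{C(x+2qh,\,y-\lambda h)-C(x,y)}h\ge\sigma. \tag{2}$$

Choose rationals $y^-\in(y-h_0,y)$ and $y^+\in(y,y+h_0)$. Let $t=\min\{u:C(u,y)=y\}$. Since $p>0$, we have $t>x$. Since $q>0$, we have $C(x,y^-)<C(x,y)<C(x,y^+)$, and therefore
$$g:=\min\{C(t,y)-C(t,y^-),\ C(t,y^+)-C(t,y)\}>0 .$$
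By the minimality of $t$, also $g':=y-C(t-g/3,y)>0$. Put $h_1=\min\{h_0,g'/8\}$, and fix an even $L\ge2$ with $\lambda^Lh_1\ge h_0$. Finally, choose a rational $\eta>0$ with
$$26\eta<\min\{\sigma h_1,\ g/3,\ g'/4,\ 1-x-2qh_0,\ 1-y-\lambda h_0\}.$$
All these constants depend only on $C$.

**Buyers and goods.** We say that *$i$ pays $v$ against $k$* if there is a good on which $i$ bids $2v$, $k$ bids $v$, and all other bids are zero. On this good, $i$ pays $v$ when both participate, and $k$ never pays.

There is one *dummy* buyer with budget 1. The other buyers are of four kinds. The third column below gives the spend at parameter $z$ that the goods are designed to produce.

| Kind | Goods | Ideal spend $\Phi(z)$ | Ideal budget $\beta$ |
|---|---|---|---|
| *Detector* with input $k$ and interval $[\alpha,\alpha']$ | Pays 1 against the dummy and 1 against $k$ | $z+C(z,\theta_k)$ | $t+C(t,\alpha)$ |
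| *Collector* of $\ell\in\{1,2\}$ detectors $d$ | Pays 1 against each $d$ | $\sum_dC(\theta_d,z)$ | $\ell y-g'/2$ |
| *Booster* with input $k$ | One good, on which $k$, the booster and the dummy bid $3\eta,2\eta,\eta$ | $G(z,\theta_k)$ | $G(x,y)$ |
| *Relay* of a booster $i$ | Pays 1 against $i$ | $C(\theta_i,z)$ | $C(x,y)$ |

A booster's spend and budget are measured in units of $\eta$. Each $\beta$ lies in $(0,2]$, and the actual budget is a fixed positive rational within $\eta$ of $\beta$.

A *stage* is a booster followed by its relay. A *chain* is a sequence of stages starting from a collector, in which each relay is the input of the next booster. Every node of the circuit is represented by the last relay of its own chain.

- For a NOR gate, attach a detector with interval $[y^-,y]$ to each input. Follow them with one collector and a chain of $L+1$ stages.
- For a PURIFY gate, attach two detectors to the input, with intervals $[y^-,y]$ and $[y,y^+]$. Follow each with its own collector and a chain of $L$ stages.

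Call detectors and boosters *left* buyers, and call collectors and relays *right* buyers. Each left buyer is *linked* to exactly two right buyers: her input, and the buyer who pays against her. Decode a node as $0$ if its buyer has $\theta_k\le y^-$, as $1$ if $\theta_k\ge y^+$, and as $\bot$ otherwise.

**Lemma 13.** *Suppose that $\|C_{ik}-C\|_\infty\le\eta$ whenever a left buyer $i$ is linked to a right buyer $k$. Then every $\eta$-approximate throttling equilibrium decodes to a solution of the circuit.*

The proof is in Appendix A.1. The construction and the decoding use finitely many fixed rationals, so they run in polynomial time without any assumption that $C$ is computable.

For an exchangeable sequence, all pairs have the same symmetric copula. Hence Theorem 8 follows from Theorem 11 and Lemmas 12 and 13. For Theorem 9 we must also find buyers whose coins are suitably related, which we do in Appendix A.2.

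## 5 Throttling with a Few Private Coins

Theorem 9 does not apply when almost all buyers share a coin. That case arises when a few advertisers do their own throttling. Call a coin *private* if it is independent of the shared one. Informally, influence under the shared coin travels only from lower levels to higher ones, and each private coin adds one channel back down.

### 5.1 An Algorithm for One Private Coin

**Theorem 14.** *Suppose that buyer 1 has a private coin and all others share a coin. In first-price or second-price auctions, a $\delta$-approximate throttling equilibrium can be computed in time polynomial in the input size and $\log(1/\delta)$.*

**Proof.** We may take $\delta$ to be a power of $1/2$. For $z\in[0,1]$, let $\theta(z)$ be the output of Algorithm 1 on buyers $2,\dots,n$ with rates
$$z\,r_i(S\cup\{1\})+(1-z)\,r_i(S)+\delta B_i .$$
The last term is a fictitious fee that totals at most $\delta B_i$. So buyers $2,\dots,n$ are content at $(z,\theta(z))$.

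The fee makes $\theta(z)$ Lipschitz. Let $\theta=\theta(z)$, $\theta'=\theta(z')$ and $e_i=|\theta_i-\theta'_i|$. Order the buyers by $\min\{\theta_i,\theta'_i\}$, and let $E_i=|z-z'|+\sum_{k\text{ before }i}e_k$.

Suppose that $\theta_i<\theta'_i$; the other case is symmetric. The first sweep charges $i$ her whole budget by level $\theta_i$. Below that level, the two active sets differ only on a set of measure at most $\sum_{k\text{ before }i}e_k$. So in the second sweep she has at most $\kappa B_iE_i$ left at level $\theta_i$. She then pays at rate at least $\delta B_i$, which gives $e_i\le(\kappa/\delta)E_i$. By induction,
$$|z-z'|+\sum_ie_i\le(1+\kappa/\delta)^n|z-z'| .$$

The left side bounds the probability that the two sets of participants differ. Hence $\varphi(z)=P_1(z,\theta(z))$ is Lipschitz with constant $\kappa B_1(1+\kappa/\delta)^n$, and $\varphi(0)=0$.

If $\varphi(1)\le B_1$, take $z=1$. Otherwise bisect, maintaining $\varphi(z)\le B_1<\varphi(z')$. After $O(n\log(2\kappa/\delta))$ sweeps we have $\varphi(z)\ge(1-\delta)B_1$, so buyer 1 is content too. ∎

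### 5.2 PPAD-hardness with Two Private Coins

**Theorem 15.** *Suppose that two buyers have private coins and all others share a coin. For every fixed $\delta\in(0,1)$, finding a $\delta$-approximate second-price throttling equilibrium is PPAD-hard, even with two positive bids per good.*

The two private coins may have any joint distribution, and may even be equal. The bids in the reduction have polynomially many bits but span an exponential range.

A *two-wire circuit* is an acyclic circuit of NOR, PURIFY and NOT gates, where NOT is a NOR with one input. It has two input nodes $x_1,x_2$ and two output nodes $o_1,o_2$. A solution satisfies all gates and has $x_d=o_d$ whenever $o_d$ is pure. The following lemma is proved in Appendix A.3.

**Lemma 16.** *Finding a solution of a two-wire circuit is PPAD-hard.*

We place the gates at geometrically increasing levels of the shared coin. The two private buyers carry the outputs back to the inputs.

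**Proof of Theorem 15.** By increasing $\delta$, we may assume it is rational. Put $H=1-\delta$ and $\rho=H^5/32$. All budgets are 1.

*Buyers.* The buyers on the shared coin are a dummy $0$, two buyers $f_1,f_2$, and the *gate buyers* described below. List the non-dummy ones in topological order, starting with $f_1,f_2$. If there are $N$ of them, give them *scales* $s_i=\rho^N,\rho^{N-1},\dots,\rho$ in this order. The private buyers $\pi_1,\pi_2$ have scale $\rho$.

Write $u_i=\theta_i/s_i$. Decode $u_i\le H^3/8$ as $0$, $u_i\ge H/2$ as $1$, and anything else as $\bot$.

Every non-dummy buyer $i$ pays $1/s_i$ against the dummy. Fix a $\delta$-approximate equilibrium. The dummy spends nothing, so $\theta_0\ge H$. For a shared-coin buyer, the budget gives $\min\{\theta_i,\theta_0\}\le s_i<H$, so $u_i\le1$. For a private buyer it gives $\theta_i\le\rho/H<H$. Thus every non-dummy buyer has $\theta_i<H$, and so
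$$H\le P_i(\theta)\le1 .$$

*Gates.* A gate buyer $i$ has a weight $w$ and a set $K$ of one or two earlier shared-coin buyers as inputs. She pays $w/s_k$ against each $k\in K$, so
$$P_i(\theta)=u_i+w\sum_{k\in K}\min\{\theta_i,\theta_k\}/s_k .$$
This has two consequences.

- **(a)** If $w\sum_{k\in K}u_k\le H/2$, then $u_i\ge H/2$.
- **(b)** If $wu_k\ge1$ for some $k\in K$, then $u_i\le\rho$. Indeed, $\theta_i\ge\theta_k$ would give $P_i>1$, so $\theta_i<\theta_k\le s_k\le\rho s_i$.

Hence weight $2/H$ implements NOR and NOT. With one input, weight $4/H^2$ also implements NOT.

Now let two gate buyers with these two weights read the same buyer $k$. If $u_k\le H^2/4$, the first decodes to $1$ by (a). Otherwise the second decodes to $0$ by (b). Preceded by a NOT gate, this pair implements PURIFY.

*Feedback.* For $d=1,2$, let $e_d$ be a NOT gate reading $o_d$, and let $x_d$ be a NOT gate reading $f_d$. We drop the index $d$. Buyer $\pi$ pays $1/(\rho s_\pi s_e)$ against $e$, and buyer $f$ pays $H/(2\rho s_fs_\pi)$ against $\pi$. Since the coin of $\pi$ is independent of the shared coin,
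$$P_\pi=u_\pi\Big(\theta_0+\frac{u_e}\rho\Big),\qquad P_f=u_f\Big(1+\frac{Hu_\pi}{2\rho}\Big).$$
Both payments lie in $[H,1]$. Therefore
$$o=1\ \Rightarrow\ u_e\le\rho\ \Rightarrow\ u_\pi\ge H/2\ \Rightarrow\ u_f\le4\rho/H^2=H^3/8\ \Rightarrow\ x=1,$$
$$o=0\ \Rightarrow\ u_e\ge H/2\ \Rightarrow\ u_\pi\le2\rho/H\ \Rightarrow\ u_f\ge H/2\ \Rightarrow\ x=0 .$$
So the equilibrium decodes to a solution of the two-wire circuit. Every good has two positive bids, and the construction takes polynomial time. ∎

## 6 Conclusion and Future Work

The hardness of second-price throttling depends on how the platform flips its coins. One shared random number gives exact computation and fast best-response dynamics. Among infinite exchangeable sequences, it is the only choice that avoids PPAD-hardness at constant accuracy. It tolerates one buyer with a private coin, but not two.

Several questions remain. Our dynamics use expected spend curves, and it would be useful to have similar guarantees from realized payments alone. We do not know the largest $\delta$ for which a given source is hard. It is also open how the revenues under shared and independent coins compare on realistic markets.

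## A Appendix: Missing Proofs

### A.1 Proof of Lemma 13

Fix an $\eta$-approximate equilibrium $\theta$. The dummy is the lowest positive bidder on each of her goods, so she spends nothing. She is therefore absent with probability at most $\eta$.

For every other buyer $i$, the actual spend is within $4\eta$ of $\Phi(\theta_i)$. For a left buyer, the dummy's absence and the error in the copula contribute at most $\eta$ each. For a right buyer, copula errors contribute at most $2\eta$. She is also the input of at most one booster, on whose good she pays at most $2\eta$.

The actual budget is within $\eta$ of $\beta$ and is at most 3. So Definition 1 gives $\Phi(\theta_i)\le\beta+5\eta$. It also gives $\Phi(\theta_i)\ge\beta-8\eta$ unless $\theta_i\ge1-\eta$. Since $\Phi$ is nondecreasing,
$$\Phi(z)>\beta+8\eta\ \Rightarrow\ \theta_i<z,\qquad\quad \Phi(z)<\beta-8\eta\ \text{ and }\ z<1-\eta\ \Rightarrow\ \theta_i>z. \tag{3}$$
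We apply (3) to each kind of buyer, using the choice of $\eta$.

*Detectors.* If $\theta_k\le\alpha$, then $\Phi(t-9\eta)\le\beta-9\eta$, so the detector's parameter exceeds $t-9\eta$. Call such a detector *off*. If $\theta_k\ge\alpha'$, then
$$\Phi(t-g/3)\ge t+C(t,\alpha')-2g/3\ge\beta+g/3,$$
so her parameter is below $t-g/3$. Call such a detector *on*.

*Collectors.* If all of a collector's detectors are off, then $C(t,y)=y$ gives
$$\Phi(y-h_1)\ge\ell(y-9\eta-h_1)\ge\beta+g'/4-18\eta>\beta+8\eta .$$
So her parameter is below $y-h_1$. If some detector is on, then
$$\Phi(y+h_1)\le\ell(y+h_1)-g'\le\beta-g'/4 ,$$
so her parameter is above $y+h_1$.

*Stages.* Consider a stage with input $k$, booster $i$ and relay $k'$, and let $h\in[h_1,h_0]$. Suppose that $\theta_k\ge y+h$. By (2),
$$G(x+2qh,\theta_k)\le G(x+2qh,y+h)\le G(x,y)-\sigma h,$$
so $\theta_i>x+2qh$. By (2) again,
$$C(\theta_i,y-\lambda h)\ge C(x+2qh,y-\lambda h)\ge C(x,y)+\sigma h,$$
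so $\theta_{k'}<y-\lambda h$. Using (2) with $-h$ shows in the same way that $\theta_k\le y-h$ implies $\theta_{k'}>y+\lambda h$.

Thus each stage flips the side of $y$ and multiplies the guaranteed margin by $\lambda$, until that margin reaches $h_0$. A chain of at least $L$ stages turns margin $h_1$ into margin $h_0$, which decodes to a pure value.

In summary, a chain of $L$ stages outputs $0$ if all of its detectors are off, and $1$ if some detector is on. A chain of $L+1$ stages outputs the opposite values.

*Gates.* In a NOR gate, an input $0$ turns its detector off and an input $1$ turns it on. So the gate is satisfied.

In a PURIFY gate with input $k$, a value $0$ turns both detectors off and a value $1$ turns both on. Moreover, if $\theta_k\ge y$ then the first detector is on, and if $\theta_k\le y$ then the second is off. So at least one output is always pure. ∎

### A.2 Proof of Theorem 9

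*Finitely many copulas suffice.* Let $\mathcal K$ be the set of copulas of pairs $(U,V)$ with $\mathbb E|U-V|\ge\varepsilon/2$. We have $\mathbb E|U-V|=2\int_0^1(u-C(u,u))\,du$. So $\mathcal K$ is closed in the supremum norm, and it is compact by the Arzelà–Ascoli theorem. It is closed under transposition and does not contain $\min$.

For each steep $C\in\mathcal K$, let $\eta_C$ be the constant of Section 4.2. Consider the open set of copulas that are, possibly after transposition, at distance less than $\eta_C/3$ from $C$. By Lemma 12, these sets cover $\mathcal K$. Take a finite subcover with centers $C^1,\dots,C^J$ and constants $\eta_1,\dots,\eta_J$. Put $\delta=\min_a\eta_a$ and $\gamma=\varepsilon/(4J)$.

*Many pairs have nearly the same copula.* Given a circuit, let $M$ bound the number of buyers in each of the $J$ corresponding games. We build a game with $n$ buyers, where $n\ge\max\{M^2,(M+1)/\gamma^4\}$ is polynomial in $M$ and large enough for the hypothesis to apply.

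At least $\varepsilon n^2/2$ ordered pairs of indices have their copula in $\mathcal K$. Reversing pairs where necessary, there is an $a$ for which at least $\gamma n^2$ ordered pairs satisfy $\|C_{ik}-C^a\|_\infty<\eta_a/3$.

Copulas are Lipschitz and the source is explicit, so we can estimate these distances on a fixed finite grid. In polynomial time we thus find an index $a$ and a set $\Gamma$ of at least $\gamma n^2$ pairs $(i,k)$, with $i\neq k$, all satisfying $\|C_{ik}-C^a\|_\infty\le\eta_a$. Call $i$ a *neighbor* of $k$ if $(i,k)\in\Gamma$.

*Embedding the game.* Draw four indices independently and uniformly, and let $A$ be the set of $k$ that have all four as neighbors. By convexity, $\mathbb E|A|\ge\gamma^4n\ge M+1$.

Call a pair $\{k,k'\}$ *bad* if it has fewer than $\sqrt n$ common neighbors. A bad pair lies in $A$ with probability less than $n^{-2}$, so the expected number of bad pairs in $A$ is less than 1. Hence for some choice of the four indices, deleting one member of each bad pair leaves at least $M$ elements of $A$. We find such a choice by exhaustive search.

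Assign the right buyers of the game for $C^a$ to distinct surviving elements. Assign each left buyer in turn to an unused common neighbor of the two right buyers she is linked to. One exists because $\sqrt n\ge M$. Give the dummy any unused index, and give all remaining buyers zero bids and budget 1.

The hypothesis of Lemma 13 now holds. Every $\delta$-approximate equilibrium is $\eta_a$-approximate, so it decodes to a solution of the circuit. ∎

### A.3 Proof of Lemma 16

We reduce from 2D-Brouwer, which is PPAD-hard (Chen and Deng, 2009; we use the statement in Section 2.2 of Mehta, 2014). A Boolean circuit colors the points $(z_1,z_2)$ of $\{0,\dots,2^k-1\}^2$ with colors $0,1,2$. A boundary point has color 2 if $z_2=0$, color 1 if $z_1=0<z_2$, and color 0 otherwise. The task is to find a unit square containing all three colors.

We use two consequences of the boundary condition. A point with a zero coordinate does not have color 0. A point with $z_d=2^k-1$ does not have color $d$.

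*Derived gates.* From NOR and NOT we obtain AND and OR. These are correct on pure inputs. In addition, one input $0$ forces AND to $0$, and one input $1$ forces OR to $1$.

Let $\mathrm{SPLIT}(x)=(v,v')$ be the OR and the AND of the two outputs of $\mathrm{PURIFY}(x)$. Then $v=1$ or $v'=0$, and both equal $x$ if $x$ is pure.

*Extracting coordinates.* Given a node $x$, define
$$(a,a')=\mathrm{SPLIT}(x),\qquad(b,c)=\mathrm{SPLIT}(a'),\qquad x'=a\wedge\neg c .$$
If $x$ is pure, then $b=x$ and $x'=0$. If $b=\bot$, then $c=0$ and $a'$ is not pure. In that case $a=1$, so $x'=1$.

Starting from $x_d$, apply this step $k$ times, feeding $x'$ forward each time, to obtain a word $b_1\cdots b_k$. If $b_j=\bot$ for some $j$, the remaining symbols, if any, are $10\cdots0$. So the word has at most one $\bot$, and its two completions are consecutive in the reflected Gray code. If $x_d=0$, the word is $0\cdots0$, which encodes $0$. If $x_d=1$, it is $10\cdots0$, which encodes $2^k-1$.

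*Sampling.* Pass each symbol of both words through a tree of PURIFY gates with seven leaves. A pure symbol is copied to all leaves, and any tree has at most one impure leaf. So at least five of the seven copies of the pair of words are entirely pure. Call these copies *good*. They encode points of a single unit square.

On each copy, decode the Gray code and evaluate the coloring circuit. For $d=1,2$, let $o_d$ be the OR, over all triples of copies, of the AND of the three bits "this copy has color $d$".

*Correctness.* Consider any solution, and let $d\in\{1,2\}$. Suppose that three good copies have color $d$. Then $o_d=1$, so $x_d=1$ and every good copy has $z_d=2^k-1$. Color $d$ is forbidden there, a contradiction. So colors 1 and 2 occur at most twice each among the good copies, and color 0 occurs.

Now suppose that no good copy has color $d$. Every triple contains a good copy, so $o_d=0$. Then $x_d=0$ and every good copy has $z_d=0$, where color 0 is forbidden. This is again a contradiction.

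Hence the good copies exhibit all three colors in one unit square. ∎
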